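# A Short Convergence Proof for the Likelihood Matching Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the non-asymptotic error bound of Qian et al. (2025) for the diffusion sampler driven by an estimated score and Hessian. The proof rests on one dimension-free inequality: a random vector plus standard Gaussian noise differs from its moment-matched Gaussian, in KL divergence, by at most 64 times the sixth central moment of the vector. This follows from Jensen's inequality and three Gaussian integrals. It gives a reverse step error of $d^{3/2}\log^{3/2}T/T$ in place of $d^3\log^{4.5}T/T$, with the same estimation terms. The original statement is false as printed, in two respects. Its bound at time zero needs some regularity of the data, for which finite Fisher information suffices. Its KL bound needs a condition on the estimated covariance. We give counterexamples for both points and prove the corrected theorem. The total variation bound one step before the end needs neither correction.

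## 1 Introduction

A diffusion model generates data by simulating the reversal of a noising chain, usually with Gaussian transitions (Ho et al., 2020). The Likelihood Matching sampler of Qian et al. (2025) fits both the mean and the covariance of each transition. Their main theorem (Theorem 5.5) compares the data law $q_0$ on $\mathbb R^d$ with the law $\tilde p_0$ generated in $T$ steps:

$$
\mathrm{TV}(q_0,\tilde p_0)\le\sqrt{\tfrac12\mathrm{KL}(q_0\|\tilde p_0)}\lesssim \frac{d^3\log^{4.5}T}{T}+\sqrt{\log T}\,\varepsilon_s+\frac{\log T}{\sqrt T}\,\varepsilon_H. \tag{1}
$$

Here $\varepsilon_s$ and $\varepsilon_H$ are the errors of the score and Hessian estimates.

The difficult part of (1) is to show that a true reverse transition is close to the Gaussian with the same two moments. The original proof expands the transition density on a typical set and treats the complement separately, using several lemmas of Li et al. (2023; 2024). This paper replaces all of that with a convexity argument.

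Our contributions are as follows.

- We bound the non-Gaussianity of any Gaussian location mixture by a sixth moment (Proposition 4.1). In a reverse transition the relevant moment is that of a standard Gaussian vector, whatever the data may be (Proposition 4.2).
- We deduce the convergence theorem, with smaller powers of $d$ and $\log T$ than in (1) (Theorem 5.6). The proof uses no typical set, stochastic calculus or derivative of mutual information. It differentiates $\log q_t$ only to define the sampler.
- We show that (1) does not follow from its printed assumptions (Proposition 5.8). It holds with two added conditions, both of which can be dropped for the total variation distance at time one (Theorem 5.7).

Appendix A contains all proofs. The main theorem is proved in Sections A.1–A.4.

## 2 Related Works

**Expansions of the Reverse Density.** Li et al. (2023; 2024) obtain the rate $d^3\log^{4.5}T/T$ for accelerated stochastic samplers by the typical-set method. They assume bounded support and stop at time one. Liang et al. (2025) study the same covariance-matched sampler as we do. They already obtain the dimension factor $d^{3/2}$ for data of finite variance with early stopping, so we do not claim that factor as new. Their proof expands a tilting factor and uses moment bounds for the higher derivatives of $\log q_t$ and for the estimated Hessian. We need neither kind of bound.

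**Information-Theoretic Arguments.** The shortest earlier proofs that we know of a $T^{-2}$ rate in KL for covariance matching are those of Reeves and Pfister (2025) and Akhtar et al. (2026). Both view a reverse step as a signal observed in Gaussian noise, and we take that view from them. Both assume exact moments.

Akhtar et al. expand a mutual information using the I-MMSE identity and higher-order derivative formulas. Their theorem concerns bounded data and signal-to-noise increments of order $1/T$, which excludes the schedule in (1). Reeves and Pfister assume sub-Gaussian data and leave the dependence on $d$ unspecified.

Lemma 3 of Reeves and Pfister, adapted from Chen and Niles-Weed (2022), is the closest predecessor of Proposition 4.1. Two of our ingredients come from these works: matched moments cancel the first terms of the Gaussian likelihood ratio, and Jensen's inequality bounds a mixture density from below. Their argument then passes to the $\chi^2$ divergence, which requires exponential moments. We measure the remainder with $|x|\log(1+|x|)$ instead of $x^2$. This removes the tail condition and gives a universal constant. Related convolution inequalities, with only the mean matched, appear in Paulin and Whalley (2026).

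**Other Borrowed Ideas.** Controlling posterior moments through the forward noise is standard (Chen et al., 2023; Benton et al., 2024). Conforti et al. (2025) use finite Fisher information to avoid early stopping. The device of correcting an estimator on a rare set is from Lee et al. (2022).

## 3 Background and Motivations

### 3.1 Notations

Let $\gamma=\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Inside a divergence, a random vector stands for its law. Constants hidden by $\lesssim$ depend only on the constants $c_0,c_1,M_2,\kappa,\hat\kappa$ introduced below.

For a law $P$ with finite, nonsingular covariance, let $P^{\mathrm G}$ be the Gaussian with the same mean and covariance. The *non-Gaussianity* of $P$ is

$$D(P)=\mathrm{KL}(P\|P^{\mathrm G}).$$

It is invariant under invertible affine maps. If $N$ is a nondegenerate Gaussian law, then $\log(\mathrm dP^{\mathrm G}/\mathrm dN)$ is a quadratic polynomial, so it has the same mean under $P$ and $P^{\mathrm G}$. Hence

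$$\mathrm{KL}(P\|N)=D(P)+\mathrm{KL}(P^{\mathrm G}\|N). \tag{2}$$

### 3.2 Preliminaries and Motivations

At integer times the forward process is

$$X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,Z_t,\qquad t=1,\dots,T,$$

where $\beta_t=1-\alpha_t$, and $X_0\sim q_0$ and $Z_1,\dots,Z_T\sim\gamma$ are independent. Put $\bar\alpha_t=\alpha_1\cdots\alpha_t$. Let $q_t$ be the law, or density, of $X_t$, and let $q_{t-1|t}(\cdot|y)$ be the law of $X_{t-1}$ given $X_t=y$.

The noise schedule is that of Li et al. (2023):

$$\beta_1=T^{-c_0},\qquad \beta_t=h\min\{\beta_1(1+h)^t,1\}\quad(t\ge2),\qquad h=\frac{c_1\log T}{T}. \tag{3}$$

Qian et al. cite this schedule and use its properties, although their display of it has misprints. We read "sufficiently large constants" as $c_0\ge3$ and $c_1\ge4c_0$. Some such relation is needed, because $\sum_t\beta_t\le2T^{c_1-c_0}$. Throughout, $T\ge3$ and $h\le1/2$, which gives their standing property $\alpha_t\ge1/2$.

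Write

$$s_t=\nabla\log q_t,\qquad H_t=\nabla^2\log q_t,\qquad A_t=I_d+\beta_tH_t.$$

The following is Tweedie's formula (see Efron, 2011).

**Proposition 3.1.** *The law $q_{t-1|t}(\cdot|y)$ has mean $(y+\beta_ts_t(y))/\sqrt{\alpha_t}$ and covariance $(\beta_t/\alpha_t)A_t(y)$.*

Given estimates $\hat s_t$ and symmetric $\hat H_t$, put $\hat A_t=I_d+\beta_t\hat H_t$. The sampler starts from $\tilde p_T=\gamma$ and has transitions

$$\tilde p_{t-1|t}(\cdot|y)=\mathcal N\Big(\frac{y+\beta_t\hat s_t(y)}{\sqrt{\alpha_t}},\ \frac{\beta_t}{\alpha_t}\hat A_t(y)\Big). \tag{4}$$

Its marginal at time $t$ is denoted by $\tilde p_t$.

By (2), the average KL error of step $t$ has two parts. One is a divergence between Gaussians, which is explicit. The other is the *reverse step error*

$$\Delta_t=\mathbb E\,D\big(q_{t-1|t}(\cdot|X_t)\big),$$

which is the subject of the next section.

## 4 Methodology

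### 4.1 A Sixth Moment Inequality

**Proposition 4.1.** *Let $W$ be a random vector in $\mathbb R^d$ with $\mathbb E\|W\|^6<\infty$, and let $Z\sim\gamma$ be independent of $W$. Then*

$$D(W+Z)\le64\,\mathbb E\|W-\mathbb EW\|^6.$$

The idea is to expand the likelihood ratio of $\mathcal N(w,I_d)$ against $\gamma$ to second order in $w$. The polynomial part cannot distinguish $W$ from a Gaussian with the same two moments, so only the remainder matters. Its mean square is of order $\|w\|^6$ for small $w$, but grows like $e^{\|w\|^2}$. The function $|x|\log(1+|x|)$ is large enough to control the KL divergence, and it turns this exponential growth into polynomial growth.

### 4.2 Application to the Reverse Transitions

For $t\ge2$, let

$$\eta_t=\frac{\beta_t}{\alpha_t(1-\bar\alpha_{t-1})}.$$

This is the ratio of the new noise variance in $X_t$ to the noise variance inherited from earlier steps.

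**Proposition 4.2.** *There is a universal constant $C$ such that, for every $q_0$ and every $t\ge2$,*

$$\Delta_t\le Cd^3\eta_t^3\qquad\text{and}\qquad A_t\succeq(1+\eta_t)^{-1}I_d.$$

Under (3) we have $\eta_t\le12h$ (Lemma A.1). The errors $\Delta_2,\dots,\Delta_T$ therefore sum to $O(d^3\log^3T/T^2)$. The step $t=1$ is different, because $X_0$ contains no earlier noise.

## 5 Theoretical Analysis

The first four assumptions are those of Qian et al. (2025), with $\kappa$ standing for their $1+\varepsilon_0$.

**Assumption 5.1** (Second moment). $\mathbb E\|X_0\|^2\le M_2$.

**Assumption 5.2** (Score error). $T^{-1}\sum_{t=1}^T\mathbb E\|s_t(X_t)-\hat s_t(X_t)\|^2\le\varepsilon_s^2$.

**Assumption 5.3** (Hessian error). $T^{-1}\sum_{t=1}^T\mathbb E\|H_t(X_t)-\hat H_t(X_t)\|_F^2\le\varepsilon_H^2$.

**Assumption 5.4** (True covariance). There is a constant $\kappa>0$ such that $A_t(y)\succeq\kappa I_d$ for all $t,y$.

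For the KL bounds we also use the corresponding condition on the estimate.

**Assumption 5.5** (Estimated covariance). There is a constant $\hat\kappa>0$ such that $\hat A_t(y)\succeq\hat\kappa I_d$ for all $t,y$.

The image models of Qian et al. satisfy this with $\hat\kappa=1$, since their $\hat H_t$ is positive semidefinite by construction.

Define

$$B=\frac{d^{3/2}\log^{3/2}T}{T}+\sqrt{\log T}\,\varepsilon_s+\frac{\log T}{\sqrt T}\,\varepsilon_H,$$

which is at most the right side of (1). The relative Fisher information of the data is

$$J(q_0)=4\int\big\|\nabla\sqrt{\mathrm dq_0/\mathrm d\gamma}\,\big\|^2\,\mathrm d\gamma,$$

with $J(q_0)=\infty$ if the density or the weak gradient does not exist.

**Theorem 5.6** (Non-asymptotic bound). *Under Assumptions 5.1–5.5, the sampler (4) satisfies*

$$\mathrm{TV}(q_1,\tilde p_1)\le\sqrt{\tfrac12\mathrm{KL}(q_1\|\tilde p_1)}\lesssim B,$$

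$$\mathrm{TV}(q_0,\tilde p_0)\le\sqrt{\tfrac12\mathrm{KL}(q_0\|\tilde p_0)}\lesssim B+\sqrt{\Delta_1}.$$

*Moreover, $\Delta_1\le J(q_0)/(2T^{c_0})$. In particular, (1) holds whenever $J(q_0)\le T^{c_0-2}$.*

Any fixed law with finite Fisher information meets the last condition for all large $T$. The bound at time one does not need Assumption 5.4, because it involves only $t\ge2$, where Proposition 4.2 gives $A_t\succeq I_d/7$.

**Theorem 5.7** (Total variation under the original assumptions). *Under Assumptions 5.1–5.4 alone,*

$$\mathrm{TV}(q_1,\tilde p_1)\lesssim B\qquad\text{and}\qquad\mathrm{TV}(q_0,\tilde p_0)\lesssim B+\sqrt{\Delta_1}.$$

*This holds however the sampler is defined at points where $\hat A_t$ is not positive semidefinite.*

Theorem 5.6 adds two things to the printed statement: the term $\Delta_1$ and Assumption 5.5. Neither can simply be omitted.

**Proposition 5.8** (Counterexamples). *Let $d=1$.*

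*(a) There is a fixed, continuous, positive density $q_0$ with the following properties. With the exact score and Hessian, Assumptions 5.1–5.5 hold with constants independent of $T$. Yet $\mathrm{TV}(q_0,\tilde p_0)\gtrsim1/\log^2T$ for all large $T$.*

*(b) Let $q_0=\gamma$, and fix $T$ and $k\in\{0,1\}$. Under Assumptions 5.1–5.4, $\mathrm{KL}(q_k\|\tilde p_k)$ can be arbitrarily large while $\varepsilon_s$ and $\varepsilon_H$ stay bounded.*

The gap behind (a) is that the original proof applies at $t=1$ an estimate that Li et al. use only for $t\ge2$. It thereby asserts $\Delta_1\lesssim d^6\log^9T/T^3$. For every $q_0$ for which that assertion is true, Theorem 5.6 also gives (1).

## 6 Conclusion

The discretization error of the covariance-matched sampler reduces to the sixth moment of a standard Gaussian vector, and the reduction needs only convexity. This gives the bound of Qian et al. (2025) at time one for all data with a finite second moment. Regularity of the data matters only in the final step, where some condition is unavoidable. We have not tried to optimize the power of $d$.

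## A Technical Results and Proofs

We begin with the three properties of the schedule that the proofs use.

**Lemma A.1.** *Under (3), $\beta_t\le h$ for all $t$, $\bar\alpha_T\le T^{-c_1/2}$, and $\eta_t\le12h$ for $t\ge2$.*

*Proof.* The first claim is immediate. Put $S_t=\beta_1+\dots+\beta_t$, so that $\bar\alpha_t\le e^{-S_t}$. For $t>T/2$ we have $(1+h)^t\ge e^{hT/4}\ge T^{c_0}$, hence $\beta_t=h$. Thus $S_T\ge hT/2$, which gives the second claim.

For $t\ge2$ put $u_t=\beta_t/h\le1$. Then $u_2\le3\beta_1$ and $u_{t+1}\le(1+h)u_t=u_t+\beta_t$. It follows that

$$u_t\le3\min\{S_{t-1},1\}\le6(1-e^{-S_{t-1}})\le6(1-\bar\alpha_{t-1}).$$

Since $\alpha_t\ge1/2$, the third claim follows. ∎

We also use the following bound for a centered Gaussian vector $G$:

$$\mathbb E\|G\|^6\le15\,(\mathbb E\|G\|^2)^3. \tag{5}$$

It follows from the triangle inequality in $L^3$ for $\sum_iG_i^2$, because $\mathbb EG_i^6=15(\mathbb EG_i^2)^3$.

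### A.1 Proof of Proposition 3.1

Up to an additive constant, $\log q_t(y)+\|y\|^2/(2\beta_t)$ equals

$$\log\int e^{\langle y,\sqrt{\alpha_t}\,x/\beta_t\rangle}\,e^{-\alpha_t\|x\|^2/(2\beta_t)}\,q_{t-1}(\mathrm dx).$$

This is an everywhere finite log-Laplace transform, and its tilted law is $q_{t-1|t}(\cdot|y)$. Its gradient $s_t(y)+y/\beta_t$ and its Hessian $H_t(y)+I_d/\beta_t$ are therefore the mean and covariance of $\sqrt{\alpha_t}X_{t-1}/\beta_t$ given $X_t=y$. Rescaling gives the result. ∎

### A.2 Proof of Proposition 4.1

The function $\Phi(x)=|x|\log(1+|x|)$ is even and convex, and $\Phi(2x)\le4\Phi(x)$. We therefore have

$$\Phi(x)\le x^2,\qquad\Phi(x-y)\le2\Phi(x)+2\Phi(y). \tag{6}$$

For $w,z\in\mathbb R^d$ define

$$L_w(z)=e^{\langle w,z\rangle-\|w\|^2/2},\qquad P_w(z)=1+\langle w,z\rangle+\tfrac12\big(\langle w,z\rangle^2-\|w\|^2\big),\qquad R_w=L_w-P_w.$$

**Step 1: A single shift.** We claim that

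$$\int\Phi(R_w)\,\mathrm d\gamma\le\|w\|^6. \tag{7}$$

Put $u=\|w\|^2$. The variable $\langle w,z\rangle$ has law $\mathcal N(0,u)$ under $\gamma$, and law $\mathcal N(u,u)$ under $L_w\gamma=\mathcal N(w,I_d)$. Hence

$$\int L_w^2\,\mathrm d\gamma=e^u,\qquad\int P_w^2\,\mathrm d\gamma=\int L_wP_w\,\mathrm d\gamma=1+u+\frac{u^2}2.$$

If $u\le3$, then

$$\int\Phi(R_w)\,\mathrm d\gamma\le\int R_w^2\,\mathrm d\gamma=e^u-1-u-\frac{u^2}2\le\frac{u^3}{6}\sum_{j\ge0}\Big(\frac u4\Big)^j\le u^3.$$

If $u>3$, Jensen's inequality under $L_w\gamma$ gives $\int\Phi(L_w)\,\mathrm d\gamma\le\log(1+e^u)\le1+u$. By (6),

$$\int\Phi(R_w)\,\mathrm d\gamma\le2(1+u)+2\int P_w^2\,\mathrm d\gamma=(2+u)^2\le u^3.$$

**Step 2: Averaging over the shift.** Assume without loss of generality that $\mathbb EW=0$. Put $m=\mathbb E\|W\|^2$, so that $m^3\le\mathbb E\|W\|^6$. If $m\ge1$, then (2) and convexity of KL give

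$$D(W+Z)\le\mathrm{KL}(W+Z\|\gamma)\le m/2\le\mathbb E\|W\|^6.$$

Now let $m<1$, and let $G\sim\mathcal N(0,\operatorname{Cov}W)$ be independent of $Z$. The matched Gaussian of $W+Z$ is $G+Z$. Their densities with respect to $\gamma$ are $f=\mathbb EL_W$ and $g=\mathbb EL_G$. By Jensen's inequality, both are at least $e^{-m/2}\ge1/2$ everywhere. Consequently

$$|\log(f/g)|\le\log(1+2|f-g|)\le2\log(1+|f-g|).$$

Adding the nonnegative reverse divergence to $D(W+Z)$ gives

$$D(W+Z)\le\int(f-g)\log\frac fg\,\mathrm d\gamma\le2\int\Phi(f-g)\,\mathrm d\gamma.$$

Since $P_w$ has degree two in $w$, we have $\mathbb EP_W=\mathbb EP_G$, and so $f-g=\mathbb ER_W-\mathbb ER_G$. By (6), Jensen's inequality and (7),

$$D(W+Z)\le4\,\mathbb E\int\big\{\Phi(R_W)+\Phi(R_G)\big\}\,\mathrm d\gamma\le4\,\mathbb E\|W\|^6+4\,\mathbb E\|G\|^6.$$

Finally, (5) gives $\mathbb E\|G\|^6\le15m^3\le15\,\mathbb E\|W\|^6$. ∎

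### A.3 Proof of Proposition 4.2

Write $\eta=\eta_t$ and $X_{t-1}=\sqrt{\bar\alpha_{t-1}}X_0+\sqrt{1-\bar\alpha_{t-1}}\,\zeta$, where $\zeta\sim\gamma$ is independent of $(X_0,Z_t)$. Rotate the two noises:

$$\xi=\frac{\zeta+\sqrt\eta\,Z_t}{\sqrt{1+\eta}},\qquad Z=\frac{Z_t-\sqrt\eta\,\zeta}{\sqrt{1+\eta}}.$$

Then $X_0,\xi,Z$ are independent, $\xi$ and $Z$ have law $\gamma$, and

$$X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}\,\xi,\qquad \sqrt{\alpha_t}X_{t-1}=X_t-\sqrt{\frac{\beta_t}{1+\eta}}\,\big(\sqrt\eta\,\xi+Z\big).$$

The first identity shows that $Z$ is independent of $(X_t,\xi)$. The second shows that, given $X_t$, the vector $X_{t-1}$ is an invertible affine image of $\sqrt\eta\,\xi+Z$.

Apply Proposition 4.1 conditionally on $X_t$, with $W=\sqrt\eta\,\xi$, and take expectations. Conditional expectation is a contraction in $L^6$, so

$$\Delta_t\le64\,\eta^3\,\mathbb E\big\|\xi-\mathbb E[\xi|X_t]\big\|^6\le64\cdot2^6\,\eta^3\,\mathbb E\|\xi\|^6\le15\cdot2^{12}\,d^3\eta^3,$$

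where the last step is (5).

The second identity and Proposition 3.1 also give

$$A_t(y)=\frac{I_d+\eta\operatorname{Cov}(\xi\,|\,X_t=y)}{1+\eta}\succeq\frac{I_d}{1+\eta}.\qquad∎$$

### A.4 Proof of Theorem 5.6

The first inequality in each display of the theorem is Pinsker's inequality. Fix $k\in\{0,1\}$, and write $q_{k:T}$ and $\tilde p_{k:T}$ for the two path laws on times $k,\dots,T$. Both are Markov in reverse time. Data processing, the chain rule and (2) give

$$\mathrm{KL}(q_k\|\tilde p_k)\le\mathrm{KL}(q_{k:T}\|\tilde p_{k:T})=\mathrm{KL}(q_T\|\gamma)+\sum_{t>k}\Delta_t+\sum_{t>k}\mathbb E\,e_t(X_t), \tag{8}$$

where $e_t(y)=\mathrm{KL}\big(q_{t-1|t}(\cdot|y)^{\mathrm G}\,\big\|\,\tilde p_{t-1|t}(\cdot|y)\big)$.

**Step 1: The initialization error.** Given $X_0$, the law of $X_T$ is $\mathcal N(\sqrt{\bar\alpha_T}X_0,(1-\bar\alpha_T)I_d)$. By convexity of KL and Lemma A.1,

$$\mathrm{KL}(q_T\|\gamma)\le\tfrac12\big\{\bar\alpha_TM_2-d\bar\alpha_T-d\log(1-\bar\alpha_T)\big\}\le\tfrac12(M_2+d)\,T^{-c_1/2}\lesssim B^2.$$

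Here we used $-\log(1-a)\le2a$ for $0\le a\le1/2$.

**Step 2: The reverse step error.** By Proposition 4.2 and Lemma A.1,

$$\sum_{t\ge2}\Delta_t\lesssim Td^3h^3\lesssim\frac{d^3\log^3T}{T^2}\le B^2.$$

**Step 3: The estimation error.** Suppress $t$ and $y$, and let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $\hat A^{-1}A$. Proposition 3.1 and the formula for the divergence between Gaussians give

$$2e=\beta\,(s-\hat s)^\top\hat A^{-1}(s-\hat s)+\sum_i(\lambda_i-1-\log\lambda_i).$$

Since $-\log\lambda\le\lambda^{-1}-1$, the last sum is at most

$$\operatorname{tr}\big(\hat A^{-1}A+A^{-1}\hat A-2I_d\big)=\big\|\hat A^{-1/2}(A-\hat A)A^{-1/2}\big\|_F^2\le\frac{\beta^2\|H-\hat H\|_F^2}{\kappa\hat\kappa}.$$

Using $\beta_t\le h$ and Assumptions 5.2 and 5.3, we obtain

$$\sum_{t>k}\mathbb E\,e_t(X_t)\le\frac{hT\varepsilon_s^2}{2\hat\kappa}+\frac{h^2T\varepsilon_H^2}{2\kappa\hat\kappa}\lesssim B^2.$$

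Substituting the three steps into (8) yields

$$\mathrm{KL}(q_{1:T}\|\tilde p_{1:T})\lesssim B^2,\qquad\mathrm{KL}(q_{0:T}\|\tilde p_{0:T})\lesssim B^2+\Delta_1. \tag{9}$$

This proves both displays of the theorem.

**Step 4: The final transition.** Suppose that $q_0=f_0\gamma$, and write $q_t=f_t\gamma$ and $\nu_{t,y}=\mathcal N(\sqrt{\alpha_t}\,y,\beta_tI_d)$. The forward kernel is reversible with respect to $\gamma$, so

$$q_{t-1|t}(\mathrm dx|y)=\frac{f_{t-1}(x)}{f_t(y)}\,\nu_{t,y}(\mathrm dx),\qquad f_t(y)=\int f_{t-1}\,\mathrm d\nu_{t,y}. \tag{10}$$

We use the Gaussian logarithmic Sobolev inequality (Gross, 1975). It states that if $\nu=\mathcal N(a,\beta I_d)$ and $r$ is a probability density with respect to $\nu$ with $\sqrt r\in W^{1,2}(\nu)$, then

$$\mathrm{KL}(r\nu\|\nu)\le2\beta\int\|\nabla\sqrt r\|^2\,\mathrm d\nu.$$

We may assume $J(q_0)<\infty$. By (2), (10) and this inequality,

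$$\Delta_1\le\int\mathrm{KL}\big(q_{0|1}(\cdot|y)\|\nu_{1,y}\big)f_1(y)\,\gamma(\mathrm dy)\le2\beta_1\iint\|\nabla\sqrt{f_0}\|^2\,\mathrm d\nu_{1,y}\,\gamma(\mathrm dy)=\frac{\beta_1}2J(q_0).$$

If $J(q_0)\le T^{c_0-2}$, then $\Delta_1\le T^{-2}\le B^2$, and (1) follows. ∎

### A.5 Proof of Theorem 5.7

Fix $k\in\{0,1\}$ and let $F_t=\{y:\lambda_{\min}(\hat A_t(y))<\kappa/2\}$. Define an auxiliary sampler $p'$ by replacing $\hat H_t$ with $H_t$ on $F_t$. It satisfies Assumption 5.3 with the same $\varepsilon_H$, and Assumption 5.5 with $\hat\kappa=\kappa/2$. Thus (9) applies to $p'$.

On $F_t$, Assumption 5.4 forces $\beta_t\|H_t-\hat H_t\|_F\ge\kappa/2$. Let $F$ be the set of paths with $x_t\in F_t$ for some $t>k$. Markov's inequality and a union bound give

$$\delta:=q_{k:T}(F)\le4\kappa^{-2}h^2T\varepsilon_H^2\lesssim B^2.$$

The path laws $p'_{k:T}$ and $\tilde p_{k:T}$ agree on subsets of the complement of $F$. For every event $E$, it follows that

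$$q_{k:T}(E)-\tilde p_{k:T}(E)\le\delta+q_{k:T}(E\setminus F)-p'_{k:T}(E\setminus F)\le\delta+\mathrm{TV}(q_{k:T},p'_{k:T}).$$

Now $\delta\le\sqrt\delta\lesssim B$, and the last term is bounded by Pinsker's inequality and (9). Taking the supremum over $E$ and passing to the marginal at time $k$ completes the proof. ∎

### A.6 Proof of Proposition 5.8

**(a)** Let $q_0=f_0\gamma$, where

$$f_0(x)=1+\sum_{j\ge1}\frac{\sin(e^jx)}{4j^2}.$$

The series is continuous, odd, and bounded in absolute value by $\pi^2/24<1/2$. Hence $q_0$ is a probability law with second moment at most $3/2$.

By (10), $1/2\le f_t\le3/2$ for all $t$, and $q_{t-1|t}(\cdot|y)\ge\frac13\nu_{t,y}$ as measures. Every reverse transition therefore has variance at least $\beta_t/3$. This gives $A_t\ge\alpha_t/3\ge1/6$. With exact estimates, all five assumptions hold with $\kappa=\hat\kappa=1/6$ and arbitrarily small $\varepsilon_s,\varepsilon_H$.

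Take $j=\lceil c_0\log T\rceil$ and $n=e^j$. The law $\tilde p_0$ is a mixture of Gaussians with variances at least $\beta_1/3$, so

$$\Big|\int\sin(nx)\,\tilde p_0(\mathrm dx)\Big|\le e^{-n^2\beta_1/6}\le e^{-T^{c_0}/6}.$$

On the other hand, for $a,b>0$,

$$\int\sin(ax)\sin(bx)\,\gamma(\mathrm dx)=\tfrac12\big(e^{-(a-b)^2/2}-e^{-(a+b)^2/2}\big).$$

This is nonnegative, and it is at least $1/4$ when $a=b\ge1$. Hence $\int\sin(nx)\,q_0(\mathrm dx)\ge1/(16j^2)$, and

$$2\,\mathrm{TV}(q_0,\tilde p_0)\ge\frac1{16j^2}-e^{-T^{c_0}/6}\gtrsim\frac1{\log^2T}$$

for all large $T$.

**(b)** For $q_0=\gamma$ we have $s_t(y)=-y$, $H_t=-1$ and $A_t=\alpha_t\ge1/2$. Use the exact functions except at $t=k+1$, where we set

$$\hat s_t(y)=-y/\beta_t,\qquad\hat H_t=(\tau-1)/\beta_t,\qquad0<\tau<1.$$

Assumptions 5.2 and 5.3 hold with $\varepsilon_s=\varepsilon_H=1/\beta_{k+1}$ for every such $\tau$. However, $\tilde p_k=\mathcal N(0,\tau\beta_{k+1}/\alpha_{k+1})$, so $\mathrm{KL}(q_k\|\tilde p_k)\to\infty$ as $\tau\to0$. ∎
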